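\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bb}[1]{\mathbf{#1}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Exact Conditions for a Unique Lane Choice Equilibrium\\
at Acyclic Traffic Diverges with Bifurcating Lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At many road diverges, drivers choose between a lane reserved for their exit
and a bifurcating lane shared with traffic for another exit. Li, Mehr and
Horowitz modeled this choice at a diverge with two exits as a Wardrop
equilibrium, and gave a sufficient condition for the equilibrium to be unique.
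We replace it with an explicit necessary and sufficient condition, and we count
the equilibria for every coefficient vector and every demand split. In
particular, when all lanes have the same congestion coefficient, the
equilibrium is unique however costly it is to mix the two streams. We then
extend the model to any number of exits, assuming that the bifurcating lanes
join the exits in a tree. For these diverges we characterize uniqueness at all
demand volumes, which is equivalent to uniqueness for all mixing costs at unit
total demand. When the exits lie in a row, the criterion is that one explicit
matrix per exit, of size at most two, is positive semidefinite, and that at
least one of these matrices is nonsingular.
\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the delay at a freeway interchange arises where drivers sort themselves
into lanes ahead of a diverge. Aggregate equilibrium models describe this
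sorting with a few coefficients that can be fitted to flow counts. A fitted
model gives a definite prediction only if its equilibrium is unique, so one
needs to know which coefficients have this property. We review earlier work on
this question in two groups: models of lane choice, and the general theory of
uniqueness in congestion games.

In the first group, Mehr, Li and Horowitz~\cite{MLH} described bypassing at a
diverge by a Wardrop equilibrium~\cite{Wardrop}. The work closest to ours is
that of Li, Mehr and Horowitz~\cite{LMH}, who considered two exits, each with
its own feed--through lane, and one bifurcating lane serving both. Their model
has lane coefficients $C_1^f,C_2^f,C^b$, capacity factors $\lambda_i,\mu_i$,
and a heterogeneity coefficient $\nu$ for the cost of mixing the two streams.
By bounding the slopes of best responses, they proved
\cite[Theorem~1]{LMH} that the equilibrium is unique if
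\begin{equation}\label{eq:old}
(\lambda_i-\mu_i)C^b\ge \nu-C_i^f,\qquad i=1,2,
\end{equation}
and they pointed out that this condition is not necessary. More recently, Wang,
He and Li~\cite{WHL} proved uniqueness for a weaving ramp on which a single
population chooses between two lanes. We know of no earlier improvement
of~\eqref{eq:old}.

In the second group, uniqueness is usually derived from a convex
potential~\cite{BMW}, from strict monotonicity of the costs~\cite{Smith},
possibly after weighting the players~\cite{Rosen}, or from P--matrix and
P--function conditions~\cite{GN,PO}. These conditions are sufficient. Exact
results are known for the networks that guarantee uniqueness under all costs
of a given class~\cite{RS,MP}. For atomic splittable games, Harks~\cite{Harks}
has characterized the cost classes, closed under positive affine
transformations, that guarantee it for all strategy sets. Those results do not
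decide uniqueness for a given diverge, whose costs depend on the composition of
the flow in a lane as well as on its total.

In this paper, we settle the uniqueness question for the model of~\cite{LMH}.
Put $a_i=C_i^f+C^b\lambda_i$ and $m_i=C^b\mu_i$. Theorem~\ref{thm:two} shows
that the equilibrium is unique for every demand split if and only if
\begin{equation}\label{eq:new}
a_1a_2>m_1m_2
\quad\text{and}\quad
\nu\,(m_j-a_i)\le(a_1a_2-m_1m_2)
\Big(\frac{a_i}{C_i^f}+\frac{m_j}{C_j^f}\Big)\quad\text{for } i\ne j .
\end{equation}
When~\eqref{eq:new} fails, Theorem~\ref{thm:count} gives in closed form the
demand splits with several equilibria, and the number of equilibria at each.
We then allow any number of exits joined by bifurcating lanes in a tree. Here
imposing~\eqref{eq:old} on each lane no longer ensures uniqueness.
Theorem~\ref{thm:tree} gives a necessary and sufficient condition for
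uniqueness at all demand volumes, or equivalently at all normalized demands and
all heterogeneity coefficients. The condition remains sufficient when the
bilinear heterogeneity cost on each lane is replaced by any continuous,
nonnegative, nondecreasing one that is common to the two streams.

Several ingredients of the proofs are classical. We use player weights as in
Rosen~\cite{Rosen}, but let them depend on the two flows being compared, as in
P--function arguments. The weights exist for the reason that a sign--symmetric
matrix with a tree pattern can be symmetrized~\cite{PY}. For necessity in
Theorem~\ref{thm:tree} we use the potential of Beckmann, McGuire and
Winsten~\cite{BMW}. Deducing multiplicity from an unstable interior equilibrium
is also an established idea; see~\cite{Harks} for a version based on degree
theory.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:eq} treats
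existence and uniqueness. Section~\ref{sec:examples} applies the results to
examples, and Section~\ref{sec:conclusion} describes what remains open.

\section{The Model}\label{sec:model}

Let $I=\{1,\dots,n\}$, $n\ge2$, be the set of exit links. Every exit has its
own feed--through lane. There is also a set $E$ of bifurcating lanes, each
serving two exits. We write $e=\{i,j\}$ if lane $e$ serves exits $i$ and $j$,
and $E_i$ for the set of bifurcating lanes serving $i$. We assume that the
diverge is \emph{acyclic}, by which we mean that the graph $(I,E)$ is a tree.
The main example is a \emph{row} of exits, where
$E=\{\{1,2\},\dots,\{n-1,n\}\}$.

Let $q_i\ge0$ be the demand for exit $i$, and let $\bb Q=(q_i:i\in I)$. We call
$\bb Q$ \emph{normalized} if $\sum_iq_i=1$. Let $x_i^f$ and $x_i^e$ be the flows
bound for exit $i$ on its feed--through lane and on lane $e\in E_i$. A flow
vector $\bb x$ is feasible if it is nonnegative and
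\begin{equation}\label{eq:cons}
x_i^f+\sum_{e\in E_i}x_i^e=q_i,\qquad i\in I.
\end{equation}
Vehicles bound for exit $i$ experience the costs
\begin{equation}\label{eq:costs}
J_i^f(\bb x)=C_i^fx_i^f,\qquad
J_i^e(\bb x)=C^e\big(\lambda_i^ex_i^e+\mu_i^ex_j^e\big)+\nu^ex_i^ex_j^e
\quad\text{for } e=\{i,j\}.
\end{equation}
All coefficients are positive, and $\lambda_i^e,\mu_i^e\le1$. We abbreviate
\[
c_i=C_i^f,\qquad \ell_i^e=C^e\lambda_i^e,\qquad m_i^e=C^e\mu_i^e .
\]
Since $C^e$ may be large, $\ell_i^e$ and $m_i^e$ can be arbitrary positive
numbers.

\begin{definition}\label{def:eq}
A feasible flow vector is an \emph{equilibrium} if, for every exit $i$, each
lane that carries positive flow bound for $i$ has the least cost for those
vehicles among the lanes serving $i$.
\end{definition}

For $n=2$, $E=\{b\}$ and normalized demands, these are exactly the model and
the equilibrium of~\cite{LMH}.

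Some results hold for a wider class of costs. We speak of \emph{general
heterogeneity costs} when the term $\nu^ex_i^ex_j^e$ is replaced, in both
$J_i^e$ and $J_j^e$, by one function $\phi^e$ of the two flows on lane $e$ that
is continuous, nonnegative and nondecreasing in each flow. Unless we say
otherwise, the costs are those of~\eqref{eq:costs}.

\section{Equilibrium Properties}\label{sec:eq}

We first record existence and a convenient form of the equilibrium conditions.
We then study uniqueness, first for two exits and then for any number.

\subsection{Equilibrium Existence}

\begin{proposition}\label{prop:exist}
An equilibrium exists for every $\bb Q\ge0$, also with general heterogeneity
costs.
\end{proposition}

\begin{proof}
The argument is standard~\cite{Smith}. Let $\Pi$ be the Euclidean projection
onto the compact convex set of feasible flows, and let $J$ be the vector of all
costs. By Brouwer's theorem, $\bb x\mapsto\Pi(\bb x-J(\bb x))$ has a fixed
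point. It satisfies $J(\bb x)\cdot(\bb x'-\bb x)\ge0$ for all feasible
$\bb x'$, which is equivalent to Definition~\ref{def:eq}.
\end{proof}

\begin{lemma}\label{lem:comp}
Allow general heterogeneity costs. Given numbers $x_i^e\ge0$, define $x_i^f$
by~\eqref{eq:cons}. Then $\bb x$ is an equilibrium if and only if
\begin{equation}\label{eq:comp}
J_i^e(\bb x)\ge J_i^f(\bb x),\ \text{with equality if } x_i^e>0,
\qquad i\in I,\ e\in E_i .
\end{equation}
\end{lemma}

\begin{proof}
At an equilibrium, each feed--through lane is either used or has cost zero. In
both cases it is a cheapest lane for its exit, and~\eqref{eq:comp} follows.
Conversely, assume~\eqref{eq:comp}. If $x_i^e>0$ for some $e$, then
$c_ix_i^f=J_i^e>0$. Otherwise $x_i^f=q_i\ge0$. Thus $\bb x$ is feasible, and
every lane used for exit $i$ has the least cost $J_i^f$.
\end{proof}

\subsection{Equilibrium Uniqueness for Two Exits}\label{sec:two}

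In this subsection $n=2$, demands are normalized, and $j$ denotes the exit
other than $i$. We drop the lane superscript from the coefficients and write
$y_i=x_i^b$. The idea is to place the equilibria for all demand splits on one
curve and to follow $q_1$ along it. Define
\begin{equation}\label{eq:const}
\begin{gathered}
a_i=c_i+\ell_i,\qquad \alpha_i=a_i-m_j,\qquad \Delta=a_1a_2-m_1m_2,\qquad
Y_i=\Big(\frac{a_i}{c_i}+\frac{m_j}{c_j}\Big)^{-1},\\
D_i=\Delta+\nu\alpha_iY_i,\qquad
t_1=\frac{a_1Y_1}{c_1},\qquad t_2=\frac{m_1Y_2}{c_1}.
\end{gathered}
\end{equation}
Let $F_i(y)=a_iy_i+m_iy_j+\nu y_1y_2$. By Lemma~\ref{lem:comp}, a vector
$y\ge0$ describes an equilibrium if and only if
\begin{equation}\label{eq:comp2}
F_i(y)\ge c_iq_i,\ \text{with equality if } y_i>0,\qquad i=1,2 .
\end{equation}
Put
\[
S(y)=\frac{F_1(y)}{c_1}+\frac{F_2(y)}{c_2}
=\frac{y_1}{Y_1}+\frac{y_2}{Y_2}+\nu\Big(\frac1{c_1}+\frac1{c_2}\Big)y_1y_2 .
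\]
The set $\Gamma=\{y\ge0:S(y)=1\}$ is the graph of the strictly decreasing
function
\[
\gamma(s)=\frac{1-s/Y_1}{1/Y_2+\nu(1/c_1+1/c_2)s},\qquad 0\le s\le Y_1 .
\]
Let $\theta(s)=F_1(s,\gamma(s))/c_1$. Then $\theta(0)=t_2$ and
$\theta(Y_1)=t_1$. Also $0<\theta<1$, because $F_1$ and $F_2$ are positive on
$\Gamma$.

\begin{lemma}\label{lem:list}
For $q_1\in[0,1]$, the following list contains every equilibrium exactly once,
and nothing else:
\begin{itemize}
\item[(i)] the point $(0,c_2q_2/a_2)$, if $q_1<t_2$;
\item[(ii)] the points $(s,\gamma(s))$ with $\theta(s)=q_1$;
\item[(iii)] the point $(c_1q_1/a_1,0)$, if $q_1>t_1$.
\end{itemize}
\end{lemma}

\begin{proof}
We sort the solutions of~\eqref{eq:comp2} by which inequalities are strict.
They cannot both be strict, since then $y=0$ and $F_i(y)=0$. Because
$q_1+q_2=1$, both are equalities exactly when $y\in\Gamma$ and $F_1(y)=c_1q_1$.
This is (ii). If only the first is strict, then $y_1=0$ and $a_2y_2=c_2q_2$. At
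this point strictness means $m_1c_2(1-q_1)>a_2c_1q_1$, which is equivalent to
$q_1<t_2$. If only the second is strict, then $y_2=0$ and $a_1y_1=c_1q_1$.
Strictness now means $m_2c_1q_1>a_1c_2(1-q_1)$, which is equivalent to
$q_1>t_1$.
\end{proof}

The Jacobian determinant of $(F_1,F_2)$ is affine in $y$, because its quadratic
terms cancel:
\begin{equation}\label{eq:det}
D(y)=(a_1+\nu y_2)(a_2+\nu y_1)-(m_1+\nu y_1)(m_2+\nu y_2)
=\Delta+\nu\alpha_1y_1+\nu\alpha_2y_2 .
\end{equation}
Write $d(s)=D(s,\gamma(s))$, so that $d(0)=D_2$ and $d(Y_1)=D_1$. The next
lemma shows that these two values determine the shape of $\theta$. To locate a
turning point of $\theta$ we use the quadratic
\begin{equation}\label{eq:P}
P(t)=\big(\alpha_2a_1-\alpha_1m_1+\nu c_2-\nu(c_1+c_2)t\big)^2
+4\alpha_1\alpha_2\,(a_1m_1+\nu c_1t).
\end{equation}

\begin{lemma}\label{lem:shape}
The derivative $\theta'(s)$ has the sign of $d(s)$, and $P(\theta(s))=d(s)^2$.
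If $\alpha_1=\alpha_2=0$, then $\Delta=0$ and $d\equiv0$. Otherwise $d$ has no
zero or is strictly monotone. In particular, $D_1=D_2=0$ if and only if
$\alpha_1=\alpha_2=0$.
\end{lemma}

\begin{proof}
Since $\gamma'=-\partial_1S/\partial_2S$, we have
\[
\theta'=\frac{\partial_1F_1\,\partial_2S-\partial_2F_1\,\partial_1S}
{c_1\,\partial_2S}=\frac{d}{c_1c_2\,\partial_2S},
\]
and $\partial_2S>0$. Next put $X=m_1+\nu y_1$ and $W=a_1+\nu y_2$. Using
$\Delta=\alpha_1m_1+\alpha_2a_1$ and $F_1-F_2=\alpha_1y_1-\alpha_2y_2$, we find
\[
D=\alpha_1X+\alpha_2W,\quad
\alpha_2W-\alpha_1X=\alpha_2a_1-\alpha_1m_1-\nu(F_1-F_2),\quad
XW=a_1m_1+\nu F_1 .
\]
On $\Gamma$ we have $F_1=c_1\theta$ and $F_2=c_2(1-\theta)$. Substituting into
$D^2=(\alpha_2W-\alpha_1X)^2+4\alpha_1\alpha_2XW$ gives $d^2=P(\theta)$.

Finally, $\Delta=(m_2+\alpha_1)(m_1+\alpha_2)-m_1m_2$, where both factors in
parentheses are positive. If $\alpha_1=\alpha_2=0$, then $\Delta=0$ and
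$d\equiv0$. If $\alpha_1,\alpha_2\ge0$ are not both zero, then
$d\ge\Delta>0$. If $\alpha_1,\alpha_2\le0$ are not both zero, then
$d\le\Delta<0$. If $\alpha_1\alpha_2<0$, then
$d(s)=\Delta+\nu\alpha_1s+\nu\alpha_2\gamma(s)$ is strictly monotone, because
$\gamma$ is decreasing.
\end{proof}

We can now count the equilibria for all coefficients and all demand splits.

\begin{theorem}\label{thm:count}
Consider a diverge with two exits and normalized demands, with the notation
of~\eqref{eq:const}.
\begin{itemize}
\item[(a)] If $D_1,D_2\ge0$ are not both zero, the equilibrium is unique for
every $q_1\in[0,1]$.
\item[(b)] If $D_1=D_2=0$, the equilibrium is unique except at
$q_1=c_2/(c_1+c_2)$, where the equilibria form the arc $\Gamma$.
\item[(c)] If $\min(D_1,D_2)<0$, there are exactly three equilibria for
$t_-<q_1<t_+$, exactly two for $q_1\in\{t_-,t_+\}$, and exactly one otherwise.
Here $0<t_-<t_+<1$ and
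\[
(t_-,t_+)=
\begin{cases}
(t_1,t_2)&\text{if } D_1\le0 \text{ and } D_2\le0,\\
(t_1,\rho_-)&\text{if } D_1<0<D_2,\\
(\rho_+,t_2)&\text{if } D_2<0<D_1,
\end{cases}
\]
where $\rho_-\le\rho_+$ are the roots of~\eqref{eq:P}, which are real in the
last two cases.
\end{itemize}
\end{theorem}

\begin{proof}
Extend $\theta$ to a continuous function $\Theta$ on $[-t_2,\,Y_1+1-t_1]$ with
slope $1$ outside $[0,Y_1]$. Then $\Theta$ starts at $0$ and ends at $1$. By
Lemma~\ref{lem:list}, the equilibria correspond one--to--one to the solutions
of $\Theta(s)=q_1$. We apply Lemma~\ref{lem:shape} case by case.
\begin{itemize}
\item Case (a). We have $d>0$ on $(0,Y_1)$, so $\Theta$ is strictly increasing.

\item Case (b). We have $d\equiv0$ and $a_1=m_2$. Hence $\Theta$ equals
$t_1=c_2/(c_1+c_2)$ on $[0,Y_1]$ and is strictly increasing on either side.

\item Case (c). If $D_1,D_2\le0$, then $d<0$ on $(0,Y_1)$. So $\Theta$ rises to
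$t_2$, falls to $t_1$, and rises to $1$.

If $D_1D_2<0$, then $d$ has a single zero $s_*\in(0,Y_1)$, where it changes
sign. The number $t_*=\theta(s_*)$ is a root of $P$, and $P(\theta(s))>0$ for
$s\ne s_*$. If $D_1<0<D_2$, then $\Theta$ rises to $t_*$, falls to $t_1$, and
rises to $1$. Thus $P>0$ on $(t_1,t_*)$. As $P$ has positive leading
coefficient, $t_*=\rho_-$. If $D_2<0<D_1$, then $\Theta$ rises to $t_2$, falls
to $t_*$, and rises to $1$. Thus $P>0$ on $(t_*,t_2)$, and $t_*=\rho_+$.

In all three situations $\Theta$ consists of three strictly monotone pieces,
with turning values $t_+>t_-$ in $(0,1)$. The count follows.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:two}
For a diverge with two exits, the equilibrium is unique for every normalized
$\bb Q$ if and only if~\eqref{eq:new} holds, that is, if and only if
\begin{equation}\label{eq:nustar}
\Delta>0\qquad\text{and}\qquad
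\nu\le\nu^*:=\min_{i:\ \alpha_i<0}\ \frac{\Delta}{|\alpha_i|\,Y_i},
\end{equation}
where the minimum over the empty set is $+\infty$. In particular, if
$C_1^f,C_2^f\ge C^b$, the equilibrium is unique for all admissible
$\lambda_i,\mu_i,\nu$.
\end{theorem}

\begin{proof}
Both~\eqref{eq:new} and~\eqref{eq:nustar} say that $\Delta>0$ and
$D_1,D_2\ge0$. By Theorem~\ref{thm:count}, we must show that this is equivalent
to case (a). If $\Delta>0$, then Lemma~\ref{lem:shape} excludes $D_1=D_2=0$,
which gives one direction. Conversely, assume case (a). If some $\alpha_i<0$,
then $\Delta>D_i\ge0$. Otherwise $\alpha_1,\alpha_2\ge0$ are not both zero, and
again $\Delta>0$.

If $C_1^f,C_2^f\ge C^b$, then $\alpha_i\ge C^b(1+\lambda_i-\mu_j)>0$ for both
exits. Hence $\Delta>0$ and $\nu^*=+\infty$.
\end{proof}

Theorem~1 of~\cite{LMH} is a special case. Indeed,~\eqref{eq:old} reads
$a_i\ge m_i+\nu$, which gives $\Delta>\nu(m_1+m_2)$. Since $Y_i<1$ and
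$\alpha_i>-m_j$, we obtain $D_i>0$ for both exits.

\subsection{Equilibrium Uniqueness for Several Exits}\label{sec:tree}

We return to an arbitrary tree. We split the cost of a bifurcating lane into a
part common to its two streams and a part that depends only on a stream's own
flow. For $e=\{i,j\}$ put
\[
\kappa_i^e=\ell_i^e-m_j^e=C^e(\lambda_i^e-\mu_j^e),\qquad
h^e=m_j^ex_i^e+m_i^ex_j^e+\nu^ex_i^ex_j^e ,
\]
with $\phi^e$ in place of the last term for general heterogeneity costs. Then
$J_i^e=\kappa_i^ex_i^e+h^e$, and $h^e$ is strictly increasing in each of its
two flows. Let $\bb x_i=(x_i^e:e\in E_i)$, let $\bb 1$ be the vector of ones,
and define the symmetric matrix
\begin{equation}\label{eq:K}
K_i=\diag(\kappa_i^e:e\in E_i)+c_i\bb 1\bb 1^{\top}.
\end{equation}
By~\eqref{eq:cons},
\begin{equation}\label{eq:gap}
J_i^e-J_i^f=(K_i\bb x_i)_e+h^e-c_iq_i .
\end{equation}

\begin{definition}\label{def:neutral}
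A nonempty set $N\subseteq E$ is \emph{neutral} if, for every exit $i$ with
$N\cap E_i\ne\emptyset$, the kernel of $K_i$ contains a vector whose support is
exactly $N\cap E_i$.
\end{definition}

Neutral sets occur only in degenerate cases. For example, there is none if all
$K_i$ are positive definite. We first prove that two conditions on the matrices
$K_i$ imply uniqueness, and then that each of them is needed.

\begin{lemma}\label{lem:suff}
Suppose that every $K_i$ is positive semidefinite and that there is no neutral
set. Then the equilibrium is unique for every $\bb Q\ge0$, also with general
heterogeneity costs.
\end{lemma}

\begin{proof}
Let $\bb x$ and $\tilde{\bb x}$ be equilibria. Put
$z_i=\tilde{\bb x}_i-\bb x_i$ and $\eta^e=h^e(\tilde{\bb x})-h^e(\bb x)$. If
$z_i^e>0$, then by~\eqref{eq:comp} the gap $J_i^e-J_i^f$ is zero at
$\tilde{\bb x}$ and nonnegative at $\bb x$. If $z_i^e<0$, the roles are
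reversed. So~\eqref{eq:gap} gives
\begin{equation}\label{eq:sign}
z_i^e\big((K_iz_i)_e+\eta^e\big)\le0,\qquad i\in I,\ e\in E_i .
\end{equation}
For each lane $e=\{i,j\}$ there are $M_i^e,M_j^e>0$ with
\begin{equation}\label{eq:secant}
\eta^e=M_i^ez_i^e+M_j^ez_j^e .
\end{equation}
To obtain them, change the two flows one at a time and take the difference
quotients of $h^e$, using the value $1$ for a flow that does not change.

Since $(I,E)$ is a tree, we can choose weights $w_i>0$, starting at any exit
and moving outward, such that $w_i/M_i^e=w_j/M_j^e$ on every lane $e=\{i,j\}$.
Call this common ratio $\omega^e$. Then $w_iz_i^e+w_jz_j^e=\omega^e\eta^e$.
Multiplying~\eqref{eq:sign} by $w_i$ and summing, we get
\[
\sum_{i\in I}w_i\,z_i^{\top}K_iz_i+\sum_{e\in E}\omega^e(\eta^e)^2\le0 .
\]
All terms are nonnegative, so they all vanish. Hence $K_iz_i=0$ for every $i$,
and $\eta^e=0$ for every $e$. By~\eqref{eq:secant}, on each lane $z_i^e$ and
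$z_j^e$ are both zero or both nonzero. Let $N$ be the set of lanes where they
are nonzero. Each $z_i$ has support $N\cap E_i$, so $N$ would be neutral if it
were nonempty. Therefore $\tilde{\bb x}=\bb x$.
\end{proof}

\begin{lemma}\label{lem:neutral}
If there is a neutral set, then for every choice of positive coefficients
$\nu^e$ some normalized $\bb Q$ has infinitely many equilibria.
\end{lemma}

\begin{proof}
We first construct an equilibrium in which all flows are positive. Root the
tree at any exit $r$ and choose $p_r>0$. Moving outward, consider a lane $e$
from a parent $i$ to a child $j$. Let $s>0$ solve
$(\ell_i^e+m_i^e)s+\nu^es^2=p_i$, and put
\[
x_i^e=x_j^e=s,\qquad p_j=(\ell_j^e+m_j^e)s+\nu^es^2 .
\]
Finally put $x_i^f=p_i/c_i$ for all $i$, and define $\bb Q$ by~\eqref{eq:cons}.
Every lane serving $i$ has cost $p_i$ for that exit, so $\bb x$ is an
equilibrium. The total demand is continuous in $p_r$, tends to $0$ as
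$p_r\to0$, and exceeds $p_r/c_r$. We can therefore fix $p_r$ so that $\bb Q$ is
normalized.

A connected component of a neutral set is neutral, so let $N$ be a connected
neutral set. For every exit $i$ that $N$ meets, choose $v_i\in\ker K_i$ with
support $N\cap E_i$. We replace $\bb x_i$ by $\bb x_i+\tau_iv_i$, with the
scalars $\tau_i$ chosen as follows. Root the subtree $N$ at one of its exits,
and give that exit a small value $\tau$. For a lane $e\in N$ from a parent $i$
to a child $j$, choose $\tau_j$ so that $h^e$ keeps its original value. Since
$h^e$ is affine in $x_j^e$ with positive slope and $v_j^e\ne0$, this determines
$\tau_j$ as a continuous function of $\tau_i$ near $0$, vanishing at $0$.

Flows on bifurcating lanes outside $N$ do not change. Thus all $h^e$ and all
$K_i\bb x_i$ are unchanged, and the gaps~\eqref{eq:gap} remain zero. For small
$\tau$ the flows remain positive. By Lemma~\ref{lem:comp}, each such $\tau$
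gives an equilibrium for $\bb Q$, and these equilibria are distinct.
\end{proof}

\begin{lemma}\label{lem:indef}
Suppose that $K_r$ is not positive semidefinite for some exit $r$. Then there
is a number $\bar\nu$, independent of the heterogeneity coefficients, such that
whenever $\nu^e\ge\bar\nu$ for all $e\in E_r$, some normalized $\bb Q$ has at
least two equilibria.
\end{lemma}

\begin{proof}
We eliminate all populations except that of exit $r$. This leaves a problem
with a potential, in which we exhibit a critical point that is not a minimizer.
Throughout, for $e\in E_r$ the letter $j$ denotes the other exit served by $e$.

\emph{Step 1: reduction to one population.} Give zero demand to all exits other
than $r$ and its neighbors. Since the graph is a tree, every lane
$g\in E_j\setminus\{e\}$ leads to an exit with zero demand, and so costs
$\ell_j^gx_j^g$ for exit $j$. Define $\hat c_j$ by
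\[
\frac1{\hat c_j}=\frac1{c_j}+\sum_{g\in E_j\setminus\{e\}}\frac1{\ell_j^g}.
\]
Divide the flow $q_j-x_j^e$ among these lanes and the feed--through lane of $j$
in proportion to the terms of this sum. Each of them then costs
$\hat c_j(q_j-x_j^e)$. Given $x_r^e=s\ge0$, the condition of
Definition~\ref{def:eq} therefore holds for exit $j$ if $x_j^e$ equals
\[
B^e(s)=\max\Big\{0,\ \frac{\hat c_jq_j-m_j^es}{\hat c_j+\ell_j^e+\nu^es}\Big\}
\in[0,q_j].
\]
With this response, the cost of lane $e$ for exit $r$ is the continuous
function $\psi^e(s)=\ell_r^es+(m_r^e+\nu^es)B^e(s)$. On the compact set
$\{\bb s\ge0:\sum_{e\in E_r}s^e\le q_r\}$ consider
\[
\Phi(\bb s)=\frac{c_r}{2}\Big(q_r-\sum_{e\in E_r}s^e\Big)^2
+\sum_{e\in E_r}\int_0^{s^e}\psi^e(u)\,du .
\]
Its partial derivatives are the gaps $J_r^e-J_r^f$. Hence the first--order
conditions for minimizing $\Phi$ are the condition of Definition~\ref{def:eq}
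for exit $r$. Every minimizer of $\Phi$, and every interior critical point,
thus gives an equilibrium with $\bb x_r=\bb s$.

\emph{Step 2: an interior critical point.} Let $\varepsilon>0$ and
$p_0=\varepsilon\max_{e\in E_r}\ell_r^e$. For $p\ge p_0$ define
\[
b^e=\frac{p-\ell_r^e\varepsilon}{m_r^e+\nu^e\varepsilon},\qquad
q_r=\frac{p}{c_r}+|E_r|\varepsilon,\qquad
q_j=b^e+\frac{\ell_j^eb^e+m_j^e\varepsilon+\nu^e\varepsilon b^e}{\hat c_j}.
\]
Then $B^e(\varepsilon)=b^e$ and
$\psi^e(\varepsilon)=p=c_r(q_r-|E_r|\varepsilon)$. So $\varepsilon\bb 1$ is an
interior critical point of $\Phi$. Moreover,
\begin{equation}\label{eq:bounds}
0\le b^e\le p/m_r^e,\qquad \nu^e\varepsilon b^e\le p .
\end{equation}
Thus at $p=p_0$ the total demand is at most $L\varepsilon$, where $L$ depends
neither on $\varepsilon$ nor on the heterogeneity coefficients. Fix
$\varepsilon<1/L$. The total demand is continuous in $p$ and exceeds $p/c_r$.
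For each choice of the $\nu^e$ we can therefore pick $p\in(p_0,c_r)$ that makes
$\bb Q$ normalized. For this $p$, all $b^e$ are positive.

\emph{Step 3: the Hessian.} Near $s=\varepsilon$ we have $B^e(s)>0$, and hence
$J_j^e=\hat c_j(q_j-B^e(s))$. Since
$J_r^e-J_j^e=\kappa_r^es-\kappa_j^eB^e(s)$, it follows that
\[
\psi^e(s)=\kappa_r^es+\hat c_jq_j-(\hat c_j+\kappa_j^e)B^e(s).
\]
The Hessian of $\Phi$ at $\varepsilon\bb 1$ is therefore
$K_r-\diag\big((\hat c_j+\kappa_j^e)(B^e)'(\varepsilon):e\in E_r\big)$.
By~\eqref{eq:bounds} and $p<c_r$,
\[
|(B^e)'(\varepsilon)|
=\frac{m_j^e+\nu^eb^e}{\hat c_j+\ell_j^e+\nu^e\varepsilon}
\le\frac{m_j^e+c_r/\varepsilon}{\nu^e\varepsilon}.
\]
So the Hessian tends to $K_r$ as $\min_{e\in E_r}\nu^e\to\infty$, and it has a
negative eigenvalue once this minimum is at least some $\bar\nu$. Then
$\varepsilon\bb 1$ is not a minimizer of $\Phi$, and any minimizer gives a
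second equilibrium.
\end{proof}

Together, the three lemmas give the characterization.

\begin{theorem}\label{thm:tree}
Consider an acyclic diverge with $n\ge2$ exits and costs~\eqref{eq:costs}. The
following statements are equivalent.
\begin{itemize}
\item[(i)] Every matrix $K_i$ in~\eqref{eq:K} is positive semidefinite, and
there is no neutral set.
\item[(ii)] With the given coefficients, the equilibrium is unique for every
$\bb Q\ge0$, normalized or not.
\item[(iii)] The equilibrium is unique for every normalized $\bb Q$ and every
choice of positive coefficients $\nu^e$.
\item[(iv)] The equilibrium is unique for every $\bb Q\ge0$ and every choice of
general heterogeneity costs.
\end{itemize}
If the exits lie in a row, then (i) holds if and only if every $K_i$ is
positive semidefinite and at least one $K_i$ is nonsingular.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:exist} and Lemma~\ref{lem:suff}, (i) implies (iv),
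which contains (ii) and (iii). Suppose that (i) fails. By
Lemmas~\ref{lem:neutral} and~\ref{lem:indef}, for large $T$ the diverge with
heterogeneity coefficients $T\nu^e$ has two equilibria for some normalized
$\bb Q$. So (iii) fails. The costs satisfy
$J(T\bb x;\nu)=T\,J(\bb x;T\nu)$. Multiplying the two equilibria by $T$ thus
gives two equilibria for the given coefficients and the demand $T\bb Q$. So
(ii) fails as well.

In a row, each $K_i$ is a scalar or a $2\times2$ matrix with off--diagonal
entries $c_i>0$. Every nonzero vector in its kernel therefore has full support.
Hence a neutral set contains all of $E_i$ whenever it meets $E_i$, and by
connectedness it equals $E$. The set $E$ is neutral exactly when every $K_i$ is
singular.
\end{proof}

For a row, semidefiniteness amounts to the inequalities
\[
c_i+\kappa_i^e\ge0\quad\text{for all } i\in I,\ e\in E_i,\qquad
(c_i+\kappa_i^e)(c_i+\kappa_i^g)\ge c_i^2\quad\text{if } E_i=\{e,g\},\ e\ne g.
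\]
For $n=2$ we have $K_i=\alpha_i$, and (i) is the case $\Delta>0$,
$\nu^*=+\infty$ of Theorem~\ref{thm:two}.

\section{Numerical Studies}\label{sec:examples}

The following examples compare the new conditions with~\eqref{eq:old} and show
the role of the assumptions. All values are exact, and no simulation is
involved.

\subsection{Two Exits}

The calibration in~\cite{LMH} gave $C_1^f=C_2^f=C^b=1.45$, $\lambda_i=0.87$,
$\mu_i=0.69$ and $\nu=1$. With the other coefficients fixed,~\eqref{eq:old}
guarantees uniqueness for $\nu\le1.711$, while Theorem~\ref{thm:two} gives it
for every $\nu$. That calibration imposed $C_1^f=C_2^f=C^b$ as a constraint. By
Theorem~\ref{thm:two}, every admissible coefficient vector satisfying this
constraint has a unique equilibrium.

For a finite threshold, take $C_1^f=C_2^f=1$, $C^b=4$,
$\lambda_1=\mu_1=\frac14$ and $\lambda_2=\mu_2=1$. Then $\alpha_1=-2$,
$\alpha_2=4$, $\Delta=6$ and $Y_1=Y_2=\frac16$. Condition~\eqref{eq:old}
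requires $\nu\le1$, while the exact threshold is $\nu^*=18$. At $\nu=46$ we
have $D_1<0<D_2$ and
\[
P(t)=(56-92t)^2-32(2+46t),
\]
with roots $\frac8{23}$ and $\frac{24}{23}$. So uniqueness fails exactly for
$\frac13\le q_1\le\frac8{23}$. At $q_1=\frac8{23}$ the two equilibria are
$y=(\frac5{46},\frac1{46})$ and $y=(\frac4{23},0)$.

\subsection{Several Bifurcating Lanes}

It is not enough to test each lane separately. Take three exits with lanes
$e=\{1,2\}$ and $g=\{2,3\}$. Let all lane coefficients and all $\mu$ equal $1$,
and let all $\lambda$ equal $\frac12$. Each lane satisfies~\eqref{eq:old} if
its heterogeneity coefficient is at most $\frac12$. However, $K_2$ has diagonal
entries $\frac12$ and off--diagonal entries $1$, so it is indefinite. For
$\bb Q=(\frac14,\frac12,\frac14)$, consider
\[
x_1^e=0,\qquad x_2^e=\tfrac13,\qquad x_2^g=0,\qquad x_3^g=\tfrac16 .
\]
Here $J_1^f=\frac14<\frac13=J_1^e$, all lanes cost $\frac16$ for exit~2, and
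both lanes cost $\frac1{12}$ for exit~3. This flow and its mirror image are
distinct equilibria for all $\nu^e,\nu^g$.

Theorem~\ref{thm:tree} can fail if the lanes form a cycle. Join two exits by
two bifurcating lanes $e$ and $g$, with $(c_1,c_2)=(7,3)$ and
\[
(\ell_1^e,m_1^e,\ell_2^e,m_2^e)=(8,\tfrac32,\tfrac12,9),\qquad
(\ell_1^g,m_1^g,\ell_2^g,m_2^g)=(3,16,18,1).
\]
The matrices $K_1=\left(\begin{smallmatrix}6&7\\7&9\end{smallmatrix}\right)$ and
$K_2=\left(\begin{smallmatrix}2&3\\3&5\end{smallmatrix}\right)$ are positive
definite. Yet for $\bb Q=(\frac{30}7,7)$ both
\[
(x_1^e,x_1^g,x_2^e,x_2^g)=(2,0,0,1)\quad\text{and}\quad
(x_1^e,x_1^g,x_2^e,x_2^g)=(0,3,6,0)
\]
are equilibria. In the first, all lanes cost $16$ for exit~1 and $18$ for
exit~2. In the second, they cost $9$ and $3$. The heterogeneity terms vanish in
both, so the example holds for all $\nu^e,\nu^g$ and can be rescaled to
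normalized demand.

\section{Conclusion and Future Work}\label{sec:conclusion}

For the two--exit model of Li, Mehr and Horowitz, we determined the number of
equilibria for all coefficients and demand splits, and obtained the exact
uniqueness condition~\eqref{eq:new}. For acyclic diverges with any number of
exits, we characterized uniqueness at all demand volumes. Two questions remain
open. The first concerns three or more exits when some $K_i$ is not positive
semidefinite: large heterogeneity coefficients then produce several equilibria
at unit total demand, but we have not determined exactly which coefficients do
so. The second is to find the correct criterion when the bifurcating lanes form
cycles.

\begin{thebibliography}{99}

\bibitem{MLH} N.~Mehr, R.~Li, and R.~Horowitz, ``A game theoretic macroscopic
model of bypassing at traffic diverges with applications to mixed autonomy
networks,'' arXiv:1809.02762, 2018.

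\bibitem{Wardrop} J.~G. Wardrop, ``Some theoretical aspects of road traffic
research,'' \emph{Proceedings of the Institution of Civil Engineers}, vol.~1,
pp.~325--362, 1952.

\bibitem{LMH} R.~Li, N.~Mehr, and R.~Horowitz, ``An extended game--theoretic
model for aggregate lane choice behavior of vehicles at traffic diverges with a
bifurcating lane,'' in \emph{IEEE Intelligent Transportation Systems
Conference}, 2019; arXiv:1904.08358.

\bibitem{WHL} K.~Wang, H.~He, and R.~Li, ``When altruism meets autonomy:
Managing bottleneck congestion with strategic autonomous vehicles,''
arXiv:2604.21941, 2026.

\bibitem{BMW} M.~Beckmann, C.~B. McGuire, and C.~B. Winsten, \emph{Studies in
the Economics of Transportation}. Yale University Press, 1956.

\bibitem{Smith} M.~J. Smith, ``The existence, uniqueness and stability of
traffic equilibria,'' \emph{Transportation Research Part B}, vol.~13,
pp.~295--304, 1979.

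\bibitem{Rosen} J.~B. Rosen, ``Existence and uniqueness of equilibrium points
for concave $n$--person games,'' \emph{Econometrica}, vol.~33, pp.~520--534,
1965.

\bibitem{GN} D.~Gale and H.~Nikaid\^o, ``The Jacobian matrix and global
univalence of mappings,'' \emph{Mathematische Annalen}, vol.~159, pp.~81--93,
1965.

\bibitem{PO} F.~Parise and A.~Ozdaglar, ``A variational inequality framework
for network games: Existence, uniqueness, convergence and sensitivity
analysis,'' arXiv:1712.08277, 2017.

\bibitem{RS} O.~Richman and N.~Shimkin, ``Topological uniqueness of the Nash
equilibrium for selfish routing with atomic users,'' \emph{Mathematics of
Operations Research}, vol.~32, pp.~215--232, 2007.

\bibitem{MP} F.~Meunier and T.~Pradeau, ``The uniqueness property for networks
with several origin--destination pairs,'' arXiv:1206.5120, 2012.

\bibitem{Harks} T.~Harks, ``Monotonicity, uniqueness and Frank--Wolfe dynamics
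in atomic splittable congestion games,'' arXiv:2607.17684, 2026.

\bibitem{PY} S.~V. Parter and J.~W.~T. Youngs, ``The symmetrization of matrices
by diagonal matrices,'' \emph{Journal of Mathematical Analysis and
Applications}, vol.~4, pp.~102--110, 1962.

\end{thebibliography}

\end{document}
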